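# A Short Proof of Fast Best-Reply Convergence in Large Anonymous Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

Babichenko showed that in large two-action anonymous games, best replies to a rounded proportion lead to a pure approximate equilibrium in $O(n\log n)$ expected steps, and that such equilibria are played in all but an exponentially small fraction of the steps. We derive both results from one elementary inequality that compares the numbers of upward and downward moves. The proof is self-contained and lowers the time bound from $9n\log n$ to $(1+o(1))n\log n$. We also show that the approximation constant $2$ in the frequency result must be replaced by an arbitrary constant greater than $2$, unless the Lipschitz condition is imposed on payoff differences.

## 1 Introduction

How long does a large population of myopic players need to come close to equilibrium, and does it stay there? Babichenko [3] answered both questions for anonymous games with two actions. In his model each of $n$ players has a payoff function of his own, which is $\lambda$-Lipschitz in the proportion of opponents who choose action 1. The players see the population proportion rounded down to a multiple of $\varepsilon$. At each step one player, drawn at random from those who wish to switch, does so.

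Theorem 1 of [3] states that, for large $n$, a pure Nash $2\lambda\varepsilon$-equilibrium is reached within $9n\log n$ expected steps. Theorem 2 of [3] states that the long-run frequency of these equilibria is at least $1-e^{-cn}$.

The proof in [3] counts lattice paths by the reflection method, passes to two auxiliary Markov chains, and applies two propositions of Gorodeisky [8]. This gives a bound of $O(n^2\log n)$, which a further argument improves to $O(n\log n)$. The frequency result is then deduced from the time bound.

We need none of these steps. The number of 1-players moves by $\pm1$, so its moves from $x$ to $x+1$ alternate with its moves from $x+1$ to $x$. Together with the drift of the process, this gives a one-line recursion for the expected number of moves against the drift. Each theorem follows directly from that recursion.

We prove the first theorem of [3] under the conventions of that paper, with a better bound. The second theorem, read literally, is false (Remark 1 in Section 6). We prove it with $(2+\eta)\lambda\varepsilon$ in place of $2\lambda\varepsilon$ for every $\eta>0$, which is best possible. We also prove it with $2\lambda\varepsilon$ itself when the payoff differences are $\lambda$-Lipschitz.

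## 2 Related Literature

The closest work is Babichenko's discussion paper [3], which was published as [4] and extended to aggregative games in [5]. Only the abstracts of [4] and [5] were available to us, so all comparisons and corrections refer to [3].

Several ideas are taken from [3]: the drift identity (1) below, the orientation of each rounding segment by its midpoint, the notion of a stable proportion, and the use of coupon collecting to reach an approximate equilibrium inside two adjacent segments. We prove everything we use. As noted in [3], the link between pure approximate equilibria and fixed points of the aggregate best reply comes from Daskalakis and Papadimitriou [7]; see also Azrieli and Shmaya [2].

Balancing the flow across a cut is a classical device for stationary Markov chains (Kelly [9], Chapter 1). Deriving stationary tail bounds from a drift condition is also standard; see, e.g., Bertsimas, Gamarnik and Tsitsiklis [6]. Our contribution is to show that a finite-horizon form of flow balance controls both the hitting time and the invariant distributions of this dynamic, although the proportion is not itself a Markov chain.

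Aghaeeyan and Ramazi [1] study a related model of coordinating and anticoordinating players. They use stochastic approximation to show that long-run fluctuations vanish as the population grows.

## 3 Formal Treatment

An action profile is a vector $a\in\{0,1\}^n$, and its *count* is $X(a)=\sum_i a^i$. Player $i$ receives $u^i(a^i,y^i)$, where $y^i=(X(a)-a^i)/(n-1)$. The functions $u^i(0,\cdot)$ and $u^i(1,\cdot)$ are $\lambda$-Lipschitz and are extended to $[0,1]$ by linear interpolation. We write $PNE_\alpha$ for the set of profiles at which no player gains more than $\alpha$ by switching.

Put $g^i=u^i(1,\cdot)-u^i(0,\cdot)$, and let $L$ be a common Lipschitz constant of the functions $g^i$. One may always take $L=2\lambda$.

Fix $0<\varepsilon\le1$ and let $K=\lfloor1/\varepsilon\rfloor$. The possible counts are divided into the *segments*
$$\sigma_k=\{x\in\{0,\dots,n\}: k\varepsilon\le x/n<(k+1)\varepsilon\},\qquad k=0,\dots,K.$$
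Every segment except possibly the last has at least $\lfloor\varepsilon n\rfloor$ points. The best-reply profile $b_k$ of $\sigma_k$ is given by $b_k^i=1$ if $g^i(k\varepsilon)\ge0$, and $b^i_k=0$ otherwise.

When $X(a)\in\sigma_k$, player $i$ is *unsatisfied* if $a^i\ne b^i_k$. In one step of the Markov chain $BR(\varepsilon)$, a uniformly chosen unsatisfied player switches his action. A profile with no unsatisfied player is *absorbing*. (For $\varepsilon>1$ there is a single segment, and within $n$ steps the chain is absorbed in $PNE_L$.)

In [3] it is assumed that $\varepsilon n$ is an integer. To cover the other case too, put $\varepsilon_n=\varepsilon$ if $\varepsilon n$ is an integer, and $\varepsilon_n=\varepsilon+1/n$ otherwise. Logarithms are natural.

**Theorem 1.** *If $n\ge210/\varepsilon^3$, then from every initial profile the expected number of steps until $BR(\varepsilon)$ reaches $PNE_{L\varepsilon_n}$ is at most $n\log n+27n/\varepsilon^2$.*

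Taking $L=2\lambda$ and $n\ge n_0(\varepsilon)=\max\{210/\varepsilon^3,e^{4/\varepsilon^2}\}$ gives Theorem 1 of [3].

**Theorem 2.** *If $0<\delta\le\varepsilon$ and $n\ge210/\delta^3$, then every invariant distribution $\mu$ of $BR(\varepsilon)$ satisfies*
$$\mu(PNE_{L(\varepsilon+\delta)})\ge1-e^{-\delta^2n/2}.$$

Taking $L=2\lambda$ and $\delta=\eta\varepsilon/2$, where $0<\eta\le2$, gives the approximation $(2+\eta)\lambda\varepsilon$. If the $g^i$ are $\lambda$-Lipschitz, then $L=\lambda$ and $\delta=\varepsilon$ give $2\lambda\varepsilon$.

## 4 Informal Sketch of the Proof

We first record two facts and the definitions used in both proofs.

While the count stays in $\sigma_k$, each step lowers the number of unsatisfied players by one, until none is left. Hence:

$(*)$ *Within any $n$ steps, the chain changes segment or is absorbed.*

Next, let $f_k=X(b_k)$. Consider a profile with count $x\in\sigma_k$, with $s_0$ unsatisfied 0-players and $s_1$ unsatisfied 1-players. Switching all of them produces $b_k$, so
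$$s_0-s_1=f_k-x.\tag{1}$$
Thus the count drifts toward $f_k$. We pair each segment with the neighbor that this drift favors.

**Definition 1.** The *partner* of $\sigma_k$ is the segment $\sigma_{k'}$ defined as follows. For $0<k<K$, let $k'=k+1$ if $f_k$ is at least the midpoint of $\sigma_k$, and $k'=k-1$ otherwise. Let $0'=1$ and $K'=K-1$.

- A step is *backward* if it leaves a segment for one that is not its partner. This can happen only from the $K-1$ interior segments.
- The count $\max\sigma_k$ is *stable* if $\sigma_k$ and $\sigma_{k+1}$ are partners of each other.
- The *depth* of a count $x\in\sigma_k$ is its distance from $\sigma_{k'}$.
- When $X(a)\in\sigma_k$, player $i$ is *stale* if $a^i$ differs from both $b^i_k$ and $b^i_{k'}$. The number of stale players is denoted by $N(a)$.

Stale players are unsatisfied, and a player who is chosen in $\sigma_k$ adopts $b_k^i$. Hence:

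$(**)$ *A stale player is chosen with probability at least $N(a)/n$. In a step that preserves the unordered pair $\{k,k'\}$, the number $N$ drops by one if a stale player is chosen, and is otherwise unchanged.*

The following lemma is a version of Lemma 1 of [3]. It assumes $\varepsilon n\ge2$, which holds in both theorems.

**Lemma 1.** *Let $N(a)=0$.*

*(a) If $a$ is absorbing or $X(a)$ is stable, then $a\in PNE_{L\varepsilon_n}$.*

*(b) If $X(a)$ has depth $d$, then $a\in PNE_{L(\varepsilon+(d+1)/n)}$.*

*Proof.* Let $x=X(a)\in\sigma_k$. Each player $i$ plays $b^i_j$ for some $j\in\{k,k'\}$, and this action is optimal at the proportion $j\varepsilon$. Since $|y^i-x/n|\le1/n$, his gain from switching is at most
$$L\left(|x/n-j\varepsilon|+1/n\right).$$
Every $w\in\sigma_j$ satisfies $|w/n-j\varepsilon|+1/n\le\varepsilon_n$. So the gain is at most $L\varepsilon_n$ if $j=k$, and at most $L(\varepsilon_n+d/n)$ if $j=k'$. This proves (b) and the absorbing case of (a). If $x$ is stable, then $|x/n-k'\varepsilon|\le1/n$, so for $j=k'$ the gain is at most $2L/n\le L\varepsilon$. $\square$

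The plan is now as follows. Lemma 2 shows that backward steps are rare. For Theorem 1, this forces the count to reach a stable value in $O(n)$ steps. It then stays in the two adjoining segments while the stale players are removed, which takes about $n\log n$ steps. For Theorem 2, we use that in a stationary regime stale players are removed at the same rate as they are created. Lemma 2 shows that the rate of creation is exponentially small.

## 5 Formal Proof of the Main Theorems

The lower bounds on $n$ are used through the following inequalities, valid for $0<\delta\le1$ and $n\ge210/\delta^3$:
$$\delta n\ge210,\qquad \delta^2n\ge35n^{1/3}\ge30\log n.\tag{2}$$

### 5.1 Moves against the drift

**Lemma 2.** *Let $h\ge1$, let $x,x+h\in\sigma_k$, and suppose that $f_k\ge x+h$. From any initial profile, the expected number of moves of the count from $x$ to $x-1$ during the first $t$ steps is at most*
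$$te^{-h^2/n}+n/h.$$
*The term $n/h$ may be omitted if the initial count is at least $x+h$. The mirror statement, with up and down exchanged, also holds.*

*Proof.* Let $U_y$ and $D_y$ be the expected numbers of upward and downward moves from the count $y$ during the first $t$ steps. Let $\chi=1$ if the initial count is below $x+h$, and $\chi=0$ otherwise.

Take $y=x+h-d$ with $1\le d\le h$. At every profile with count $y$ we have $s_0+s_1\le n$ and, by (1), $s_0-s_1\ge d$. Therefore
$$\frac{s_1}{s_0}\le\frac{n-d}{n+d}\le e^{-2d/n}.$$
The left side is the ratio of the probabilities of moving down and up. Summing over times and profiles gives $D_y\le e^{-2d/n}U_y$.

The moves $y\to y+1$ and $y+1\to y$ alternate, and if $\chi=0$ the first of them is downward. So $U_y\le D_{y+1}+\chi$, and we obtain the recursion
$$D_y\le e^{-2d/n}(D_{y+1}+\chi).$$
Apply it for $d=h,h-1,\dots,1$. The first $j$ of these values of $d$ sum to at least $jh/2$, so
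$$D_x\le e^{-h^2/n}D_{x+h}+\chi\sum_{j=1}^h e^{-jh/n}\le te^{-h^2/n}+\chi\,\frac nh .$$
The mirror statement is proved by exchanging the two directions. $\square$

### 5.2 Proof of Theorem 1

Let $h=\lceil0.4\,\varepsilon n\rceil$. By (2) with $\delta=\varepsilon$, we have $e^{-h^2/n}\le n^{-4}$, and the midpoint of an interior segment is at distance at least $(\varepsilon n-2)/2\ge h$ from its endpoints. So Lemma 2 applies at the endpoint farther from the partner. It shows that the expected number of backward steps from a given segment during the first $n^3$ steps is at most
$$\begin{cases}3/\varepsilon&\text{from any initial profile,}\\[2pt] 1/n&\text{if the initial count is on the partner's side of the segment's midpoint.}\end{cases}\tag{3}$$

We divide the play into rounds of two stages each.

*First stage.* This stage lasts until the chain is absorbed or the count is stable. Let $r=\lfloor12/\varepsilon^2\rfloor$, and let $B$ be the number of backward steps among the first $rn\le n^3$ steps.

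Suppose that the stage has not ended by time $rn$. By $(*)$, the count has crossed boundaries between segments at least $r$ times. It has not crossed a boundary between mutual partners, since such a crossing visits a stable count. At any other boundary the crossings alternate in direction, and at least one direction is backward. There are $K$ boundaries, so $r\le K+2B$.

On the other hand, (3) gives
$$E(K+2B)\le K+\frac{6(K-1)}{\varepsilon}\le\frac6{\varepsilon^2}-\frac5\varepsilon\le\frac r2.$$
By Markov's inequality, the stage ends within $rn$ steps with probability at least $1/2$. This holds from every profile, so the expected length of the stage is at most $2rn\le24n/\varepsilon^2$.

*Second stage.* If the chain has been absorbed, the round *succeeds* at once. Otherwise the count is a stable value $z=\max\sigma_k$, and we continue until one of the following occurs.

- The count leaves $\sigma_k\cup\sigma_{k+1}$. The round then *fails*.
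- Within $\sigma_k\cup\sigma_{k+1}$, the chain is absorbed or reaches a profile with count $z$ and $N=0$. The round then *succeeds*.

By $(**)$, the expected time until $N=0$ or the stage ends is at most $\sum_{j=1}^n n/j$. By $(*)$, the stage then ends within $n$ more steps, because a crossing between $\sigma_k$ and $\sigma_{k+1}$ visits $z$. Its expected length is therefore at most $n\log n+2n\le n^2$.

Failure requires either that the stage last more than $n^3$ steps, or that a backward step from $\sigma_k$ or $\sigma_{k+1}$ occur in its first $n^3$ steps. By Markov's inequality and the second line of (3), the probability of failure is at most $1/n+2/n$.

*Conclusion.* By Lemma 1(a), a successful round ends in $PNE_{L\varepsilon_n}$. After a failure we start a new round. Whatever the past, a round has expected length at most $M=n\log n+26n/\varepsilon^2$ and fails with probability at most $3/n$. Since $M\le n^2/4$, the expected total time is at most
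$$\frac{M}{1-3/n}\le M+\frac{4M}{n}\le n\log n+\frac{27n}{\varepsilon^2}.\qquad\square$$

### 5.3 Proof of Theorem 2

A point mass at an absorbing profile is invariant, and by Lemma 1(a) it is supported on $PNE_{L(\varepsilon+\delta)}$. Removing these masses from $\mu$ and renormalizing what remains, if anything, we may assume that $\mu$ gives no weight to absorbing profiles. Run the chain with $a(0)$ distributed according to $\mu$. The count then moves at every step.

*If $f_k\in\sigma_k$, then $\mu(X\in\sigma_k)=0$.* Consider a nonabsorbing profile with count $x\in\sigma_k$. If $x\ne f_k$, then by (1) a move toward $f_k$ is possible, and it stays in $\sigma_k$. If $x=f_k$, then $s_0=s_1>0$, so both moves are possible and $x<n$. One of them stays in $\sigma_k$, since the only possible one-point segment is $\{n\}$. Thus the chain can always remain in $\sigma_k$, and by $(*)$ it is absorbed within $n$ steps with positive probability. By invariance, the profile has weight zero.

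It follows that in every segment of positive weight, $f_k$ lies outside $\sigma_k$, on the side of the partner.

*Deep counts are rare.* Let $h=\lfloor\delta n\rfloor-2$, and call a count *deep* if its depth is at least $h+2$. Let $x$ be a deep count in a segment $\sigma_k$ of positive weight, and assume by symmetry that $k'=k+1$. Then $x+h+1\le\max\sigma_k<f_k$, so Lemma 2 applies to both $x$ and $x+1$.

Divide the bound of the lemma by $t$ and let $t\to\infty$. Each of the moves $x\to x-1$ and $x+1\to x$ then has stationary probability at most $e^{-h^2/n}$. By stationarity, the move $x\to x+1$ has the same probability as $x+1\to x$. Hence $\mu(X=x)\le2e^{-h^2/n}$, and
$$q:=\mu(X\text{ is deep})\le2(n+1)e^{-h^2/n}.$$

*Stale players are rare.* A step changes the pair $\{k,k'\}$ only if it crosses a boundary between segments that are not mutual partners. In that case the step starts or ends at the endpoint of an interior segment farther from its partner. This endpoint has depth at least $\lfloor\varepsilon n\rfloor$, so it is deep. Thus the pair changes with probability at most $2q$. By stationarity, $(**)$ and $N\le n$,
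$$0=E\,N(a(1))-E\,N(a(0))\le-\frac{\mu(N>0)}{n}+2qn,$$
that is, $\mu(N>0)\le2n^2q$.

*Conclusion.* By Lemma 1(b), a profile with $N=0$ whose count is not deep belongs to $PNE_{L(\varepsilon+\delta)}$. By (2), $h\ge0.9\,\delta n$ and $n^4\le e^{0.14\,\delta^2n}$. So the remaining profiles have total weight at most
$$(2n^2+1)q\le n^4e^{-0.81\,\delta^2n}\le e^{-\delta^2n/2}.\qquad\square$$

## 6 Remarks

In the two examples below the payoffs are $u^i(1,\cdot)=g^i/2$ and $u^i(0,\cdot)=-g^i/2$. They are $\lambda$-Lipschitz whenever $g^i$ is $2\lambda$-Lipschitz.

**1. The approximation constant in Theorem 2.** The proof of Lemma 1 in [3] treats payoff differences as $\lambda$-Lipschitz, whereas the hypothesis makes them only $2\lambda$-Lipschitz. Under that hypothesis the argument gives $4\lambda\varepsilon$, and the frequency result fails for $2\lambda\varepsilon$.

To see this, take $\varepsilon=1/2$ and $n=2m\ge4$, and let
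$$g^1(y)=2\lambda\left(y-\tfrac1{2n}\right),\qquad g^i(y)=2\lambda\left(\tfrac14-y\right)\quad(i>1).$$
The best-reply profile is $(0,1,\dots,1)$ when $X<m$, and $(1,0,\dots,0)$ when $X\ge m$. The pair $(a^1,X)$ is a Markov chain with the closed class
$$(0,m-2)\to(0,m-1)\rightleftarrows(0,m)\to(1,m+1)\to(1,m)\rightleftarrows(1,m-1)\to(0,m-2).$$
Player 1 is chosen with probability $1/(m+1)$ at $(0,m)$, and with probability $1/(m+2)$ at $(1,m-1)$. A full circuit therefore has expected length $4m+8$ and makes $m+1$ expected visits to $(0,m)$. At that state player 1 gains
$$2\lambda\left(\frac m{n-1}-\frac1{2n}\right)>\lambda=2\lambda\varepsilon$$
by switching. So some invariant distribution gives weight at least $(m+1)/(4m+8)>1/6$ to the complement of $PNE_{2\lambda\varepsilon}$.

**2. The case where $\varepsilon n$ is not an integer.** Here $\varepsilon_n$ cannot be replaced by $\varepsilon$ in Theorem 1. Take $\varepsilon=1/3$, $n\equiv2\pmod3$, and $g^1(y)=2\lambda\left(y-\frac13-\frac1{3n}\right)$. Give the other players strictly dominant actions, with action 1 dominant for exactly $(2n-1)/3$ of them. The profile in which they play these actions and player 1 plays 0 is absorbing. Yet player 1 gains $2\lambda\left(\frac13+\frac1{3(n-1)}-\frac1{3n}\right)>2\lambda\varepsilon$ by switching.

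**3. The size of $n_0$.** Theorem 1 of [3] asserts only that a threshold $n_0(\varepsilon)$ exists. A footnote there adds that $210/\varepsilon^3$ suffices for the bound $9n\log n$. We do not claim this: at that threshold we prove the bound $n\log n+27n/\varepsilon^2$. The argument of [3] has a corresponding additive term $48n/\varepsilon^2$ (Corollary 1 and footnote 11 there). Like ours, that term falls below $9n\log n$ only when $\log n$ is at least of order $1/\varepsilon^2$.
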